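# HOW MANY PRICES DOES A REUSABLE RESOURCE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online allocation of a reusable resource to adversarial requests when the platform must post a few prices before each request arrives. Let $\kappa=\lambda_{\max}x_{\max}/B$ be the largest possible overload, and let $L$ be logarithmic in $\kappa$ and in the revenue range. Known algorithms with logarithmic competitive ratio use a separate price for each future time. We show that two prices suffice. A randomized fixed fee plus a randomized per-round rate is $O(L)$-competitive, even when jobs choose their own size. One price does not suffice: its optimal ratio is $\Theta(L+(\kappa L)^{1/3})$, attained by a per-round rate with a cap. Without randomization no fixed number of prices suffices, and the optimal ratio with $d$ prices and large capacity is $\Theta_d\big(L+(\kappa L^{d-1}\log L)^{1/(2d)}\big)$. The tight bounds hold for revenue ranges from $\kappa$ to exponential in $\kappa$.

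## 1 INTRODUCTION

A platform that rents out GPUs or hotel rooms has one capacity constraint, and hence one dual variable, for every future round. Real tariffs are much simpler. They typically consist of a fee, an hourly rate, and perhaps a cap.

The paper *Online Reusable Resource Allocation with Adversarial Requests* (Anonymous) aggregates the dual variables into one learned price $\nu_t$. A job with demand $x$ and duration $\lambda$ must then clear either $\nu_t x$ or $\nu_t\lambda x$. Both rules give a competitive ratio of order $\kappa=\lambda_{\max}x_{\max}/B$, up to additive regret, whereas the full dual vector gives a logarithmic ratio (Awerbuch et al., 1993). The gap could be due to the way the price is learned, to the way it scales with duration, or to there being only one price. We ask how many prices are needed, and what is lost with fewer.

**Our results and techniques.** Let $F=f_{\max}/f_{\min}$ and $L=\log(8F\kappa)$. For $L\le\kappa\le F$ we determine the following optimal ratios. Each lower bound covers every way of learning the prices.

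| Tariff per unit of resource | Algorithms | Optimal ratio | Theorem |
|---|---|---|---|
| $\nu$ | randomized | $\Theta(\kappa)$ | 1 |
| $\nu\lambda$ | randomized | $\Theta(\sqrt{\kappa L})$ | 1 |
| $\nu g(\lambda)$, best $g$ | randomized | $\Theta(L+(\kappa L)^{1/3})$ | 1 |
| $\sum_{i\le d}\nu_i g_i(\lambda)$, best $g_i$ | deterministic, large $B$ | $\Theta_d(L+(\kappa L^{d-1}\log L)^{1/(2d)})$ | 2 |
| $\nu_1+\nu_2\lambda$ | randomized | $\Theta(L)$ | 3 |

The last row is optimal among all online algorithms.

For the lower bounds, we hide valuable jobs among decoys that the tariff cannot separate from them. For the matching algorithms, we let prices rise multiplicatively with each purchase and decay at a rate tied to the cap.

For the two-price result, we use the fact that the full dual vector defines a concave tariff, and post a random approximate tangent to it. A logarithmic number of tangents suffices, so this seems to cost an extra logarithmic factor. But an $O(L)$-competitive algorithm needs to offer each tangent in only a $1/L$ fraction of the rounds, which leaves room for all of them. Pruning the tangents makes the argument work even when one job can take half the capacity.

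## 2 RELATED WORK

Awerbuch et al. (1993) obtain logarithmic ratios for small jobs by pricing each time slot exponentially in its load. Sun et al. (2022) prove order-optimal bounds of this kind for knapsacks with departures, and Ekbatani et al. (2025) find the sharp leading constant for large capacity. Their acceptance thresholds depend on the whole trajectory of future load. The logarithmic order is therefore known. Our contribution is to reach it with two posted numbers, and to quantify the loss from dropping either one number or randomization.

Simple tariffs have been analyzed under further assumptions. In a stochastic model, Kash et al. (2017) show that one per-round price earns half as much as duration-dependent prices. Nekouyan et al. (2025) price only current expected utilization. They obtain optimal or order-optimal ratios when durations are identical or revenue equals duration. Theorem 1 shows that a flat price fails once revenues and durations vary separately. For makespan, Feldman et al. (2017) compare prices posted before each arrival with unrestricted online algorithms. We know of no earlier bounds for adversarial reusable allocation in terms of the number of prices.

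We borrow several tools:

- Exponential slot prices and nested hard instances go back to Awerbuch et al. (1993).
- Building an overloaded solution and thinning it at random appears in Leonardi et al. (2001).
- Our decaying prices are a variant of multiplicative dual descent (Balseiro et al., 2023).
- Pruning lines until their slopes and intercepts are geometric is familiar from buy-at-bulk network design (Guha et al., 2001).
- Rising revenues that stop without warning are standard in one-way trading (El-Yaniv et al., 2001).

## 3 PROBLEM STATEMENT AND PRELIMINARY

**Problem setup.** One request $(f_t,x_t,\lambda_t)$ arrives in each round $t\in[T]$. If served, it earns revenue $f_t$ and holds $x_t$ units during rounds $t,\dots,t+\lambda_t-1$. At most $B$ units may be held in any round. We normalize so that
$$x_t\in(0,1],\qquad \lambda_t\in\{1,\dots,\lambda_{\max}\},\qquad f_t\in\{0\}\cup[1,F].$$
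Requests with $f_t=0$ are *null* and are ignored. We assume $2\le B\le\lambda_{\max}$. The first inequality says that no job takes more than half the capacity. If the second fails, every request can be served. Logarithms are base two, and
$$k=\lfloor B\rfloor,\qquad \kappa=\lambda_{\max}/B,\qquad L=\log(8F\kappa)\ge3 .$$
Since one request arrives per round, jobs of duration at most $h$ never hold more than $h$ units.

An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}/\alpha-o(T)$ uniformly over request sequences, with $B,F,\lambda_{\max}$ known and fixed. Here OPT is the offline optimum. None of our upper bounds needs the additive term.

**Algorithms with $d$ prices.** Such an algorithm has deterministic *shapes* $g_1,\dots,g_d:[\lambda_{\max}]\to\mathbb R_{\ge0}$, chosen in advance. Before seeing request $t$, it either closes for the round or posts a tariff
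$$p_t(\lambda)=\sum_{i=1}^d\nu_{t,i}\,g_i(\lambda),\qquad \nu_{t,i}\ge0 .$$
A non-null request *buys* if $f_t\ge x_tp_t(\lambda_t)$, and is served if it buys and fits. The request is then revealed, whether or not it was served. Prices may depend arbitrarily on the history and on private coins. As in Anonymous, prices only control admission, and the objective is the sum of $f_t$ over served jobs.

The following baseline adapts standard constructions to this model.

**Proposition 1.** *Every randomized online algorithm, whether or not it uses prices, has ratio $\Omega(\min\{\kappa,L\})$.*

Our tight bounds concern the regime
$$L\le\kappa\le F. \tag{1}$$
When $L>\kappa$, serving requests at random already has the optimal ratio $O(\kappa)$. Appendix A proves Proposition 1 and two lemmas used throughout.

## 4 CAPPED-RATE ALGORITHMS

Both algorithms in this section are built from *meters*. A meter has a nondecreasing shape $g:\mathbb R_{>0}\to(0,1]$, a decay time $\tau\ge2$, a step $\eta\in(0,1]$, and a state $u_t$. It is *standard* if $g(\lambda)=\min\{\lambda/\tau,1\}$, so that it charges by the round and stops charging after $\tau$ rounds.

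---

**Algorithm 1** Metered Pricing

1. **Input:** $M$ meters, each with $u_1=0$.
2. **For** $t=1,\dots,T$:
   - Give each meter the price $\nu_t=u_t+\frac1{2M}$. Let $p_t$ be the sum of $\nu_tg$ over the meters.
   - Set $a_t=1$ if request $t$ would buy at $p_t$, and $a_t=0$ otherwise.
   - Update each meter by $u_{t+1}=(1-1/\tau)u_t+\eta\,a_tx_tg(\lambda_t)\nu_t$.

---

### 4.1 RANDOMIZED ALLOCATION WITH ONE PRICE

We run one standard meter, post its tariff with a fixed probability, and close otherwise.

**Theorem 1.** *Under (1), the optimal ratio of a randomized algorithm with one price is*

*(a) $\Theta(\kappa)$ for the shape $g(\lambda)=1$;*

*(b) $\Theta(\sqrt{\kappa L})$ for the shape $g(\lambda)=\lambda$;*

*(c) $\Theta(L+(\kappa L)^{1/3})$ for the best shape.*

*The bound in (c) is attained by $g(\lambda)=\min\{\lambda,\tau\}$ with $\tau=\lambda_{\max}/(\kappa L)^{1/3}$.*

The proof is in Appendix B.1. By (a), no learning subroutine can improve the order of the flat-price ratio in Anonymous. By (b), that paper's per-volume price can do polynomially better once it is randomized.

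**Trade-off in the choice of shape.** A steep shape lets cheap short jobs crowd out valuable long ones. A flat shape lets long jobs crowd out a stream of short ones. Random closing protects only against very short jobs. Balancing these three effects gives the cube root.

### 4.2 DETERMINISTIC ALLOCATION WITH $d$ PRICES

**Theorem 2.** *Assume (1), let $d\ge1$, and put*
$$A=L+\big(\kappa L^{d-1}\log L\big)^{1/(2d)} .$$
*Every deterministic algorithm with $d$ prices has ratio $\Omega(A/d^2)$, whatever its shapes. Conversely, there is a constant $C_d$ such that, if $B\ge C_dAL$, Algorithm 1 with $d$ capped shapes has ratio $O_d(A)$.*

The proof is in Appendix B.2. In particular, when $F$ is polynomial in $\kappa$, a deterministic algorithm needs $\Omega(\log\kappa/\log\log\kappa)$ prices to reach a polylogarithmic ratio.

## 5 TWO-PART TARIFF ALGORITHM

We now use the shapes $1$ and $\lambda$ together. The algorithm keeps an internal virtual load $y_s$ for each round $s$, but posts only two numbers.

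---

**Algorithm 2** Random Two-Part Tariff

1. Set $y_s=0$ for all $s\ge1$. Throughout, write $m_s=2^{y_s/(2B)}/(8\lambda_{\max})$.
2. **For** $t=1,\dots,T$:
   - Let $P(\ell)=\sum_{s=t}^{t+\ell-1}m_s$.
   - For each integer $\ell\in[B,\lambda_{\max}]$, round both entries of $(P(\ell),P(\ell)/\ell)$ up to integer powers of two.
   - Keep the distinct coordinatewise minimal pairs $(\phi_j,\psi_j)$, $j\in[J]$, and let $p_j(\lambda)=\phi_j+\psi_j\lambda$.
   - Post each $p_j$ with probability $1/(28L)$. Close with the remaining probability.
   - Observe the request. For every $j$ at which it would buy, add its demand to $y_s$ for all rounds $s$ that it would occupy.

---

Lemma 5 shows that $J\le L$, so these probabilities are valid.

**Theorem 3.** *For all $B\ge2$, $\kappa\ge1$ and $F\ge1$, Algorithm 2 satisfies*
$$\mathrm{OPT}\le 2744\,L\cdot\mathbb E[\mathrm{ALG}].$$

The proof is in Appendix C, and we have not optimized the constant. By Proposition 1, the order is optimal whenever $L\le\kappa$. For $F$ polynomial in $\kappa$, two deterministic prices thus lose about $\kappa^{1/4}$, while two random prices lose only $\log\kappa$.

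## 6 FLEXIBLE REUSABLE RESOURCE ALLOCATION

A flexible request has a revenue $f_t$ and a set of options $(x,\lambda_t(x))$, with $x\le1$ and $\lambda_t(x)\le\lambda_{\max}$. The offline optimum may use any option. Anonymous fixes one random size for all jobs, which multiplies the ratio by a factor logarithmic in $x_{\max}/x_{\min}$.

We let the job choose instead. Facing a tariff $p$, it buys an option with $x\,p(\lambda_t(x))\le f_t$ if there is one. It may use any fixed selection rule, such as taking the cheapest option. In the last step of Algorithm 2, we add for each $j$ the option selected under $p_j$.

**Theorem 4.** *The guarantee of Theorem 3 holds for flexible requests, against the flexible offline optimum.*

The bound does not depend on $x_{\min}$, and $\lambda_t(\cdot)$ need not be monotone.

## 7 CONCLUSION

Aggregating the dual variables of a reusable resource into one price costs a polynomial factor, and so does aggregating them into any fixed number of deterministic prices. We found these factors up to constants. Two random prices cost only a constant factor. It remains open whether they can also match the leading constant of unrestricted algorithms, and what the tight one-price and deterministic ratios are when $F<\kappa$.

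## REFERENCES

Anonymous. Online reusable resource allocation with adversarial requests. Manuscript.

B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.

S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

F. Ekbatani, Y. Feng, I. Kash, and R. Niazadeh. Online job assignment. arXiv:2506.06893, 2025.

R. El-Yaniv, A. Fiat, R. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

M. Feldman, A. Fiat, and A. Roytman. Makespan minimization via posted prices. arXiv:1705.01965, 2017.

S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problems. *STOC*, 2001.

I. Kash, P. Key, and W. Suksompong. Simple pricing schemes for the cloud. arXiv:1705.08563, 2017.

S. Leonardi, A. Marchetti-Spaccamela, A. Presciutti, and A. Rosén. On-line randomized call control revisited. *SIAM Journal on Computing*, 2001.

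H. Nekouyan, B. Sun, R. Boutaba, and X. Tan. Online rounding schemes for $k$-rental problems. arXiv:2507.19649, 2025.

B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. Lui, D. Towsley, and D. Tsang. The online knapsack problem with departures. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2022.

## A PROOFS FOR RESULTS IN SECTION 3

Suppose that in each round a list of tariffs is computed deterministically from the earlier requests. A *virtual purchase* is a purchase that the current request would make under a listed tariff, ignoring capacity. It is counted once for each such tariff.

**Lemma 1 (Thinning).** *Suppose each list has at most $4K$ tariffs. Suppose the virtual purchases hold at most $KB$ units in every round and have total revenue $V$. Post each listed tariff with probability $1/(4K)$ and close otherwise, independently across rounds. Then $\mathbb E[\mathrm{ALG}]\ge V/(8K)$.*

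*Proof.* In round $t$, the expected real load of earlier jobs is at most $B/4$. By Markov's inequality it is at most $B/2$ with probability at least $1/2$, and then any request fits. This event is independent of the draw in round $t$. So each virtual purchase is realized with probability at least $1/(8K)$. $\square$

All lower bounds use demand $1$, so at most $k$ jobs can overlap. An *episode* has at most $\lambda_{\max}$ rounds, divided into phases $r=1,\dots,n$. It may be random and may depend on earlier requests, but not on the algorithm's coins. A request in phase $r$ has *weight* $w$ if its revenue is $2^{r-1}w$.

**Lemma 2 (Random stopping).** *Suppose that after any history that leaves the resource empty, there is an episode in which the algorithm serves expected weight at most $Y$, and each phase $r$ contains a feasible set of expected weight at least $X_r>0$. Then the algorithm's ratio is at least $\sum_rX_r/(2Y)$.*

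*Proof.* Independently draw $S\in[n]$ with $\Pr[S\ge r]=2^{1-r}$, and make all requests after phase $S$ null. Until the stop, the algorithm behaves as in the full episode, so its expected revenue is at most $Y$. Since $\Pr[S=r]\ge2^{-r}$, serving only the feasible set of phase $S$ earns at least $\sum_rX_r/2$ in expectation.

Pad with null requests to length $2\lambda_{\max}$ and repeat. For $\alpha<\sum_rX_r/(2Y)$ this gives $\mathbb E[\mathrm{OPT}/\alpha-\mathrm{ALG}]=\Omega(T)$, so some fixed sequence violates $\alpha$-competitiveness. $\square$

### A.1 PROOF OF PROPOSITION 1

First take $n=\lfloor\min\{\kappa,1+\log F\}\rfloor$ phases, each with $k$ requests of weight $1$ and duration $\lambda_{\max}$. All these jobs overlap. Thus $Y=X_r=k$, and the ratio is at least $n/2$.

Next define random blocks. Every block begins with $k$ requests of revenue $1$ that last until the block ends. A block of depth $0$ contains nothing else. In a block of depth $h\ge1$, these requests are followed with probability $1/2$ by two independent blocks of depth $h-1$, and otherwise by equally many null rounds. Its length is $k(2^{h+1}-1)$.

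An algorithm that has room for $c$ jobs throughout a block earns at most $c$ in expectation. Indeed, if it serves $c'$ of the first $k$ requests, induction bounds its expected revenue by $c'+\frac12\cdot2(c-c')$. The expected optimum satisfies $O_0=k$ and $O_h\ge k/2+O_{h-1}$. Lemma 2 with one phase gives ratio at least $1+h/2$, which is $\Omega(1+\log\kappa)$ for the largest admissible $h$.

The larger of the two bounds is $\Omega(\min\{\kappa,L\})$. $\square$

## B PROOFS FOR RESULTS IN SECTION 4

**Meter guarantees.** In Algorithm 1, let $W=\{t:a_t=1\}$ and $V=\sum_{t\in W}f_t$. The offsets $1/(2M)$ contribute at most $1/2$ to $x_tp_t(\lambda_t)$. Hence every non-null request $t\notin W$ satisfies
$$f_t\le2\sum_{\text{meters}}x_t\,g(\lambda_t)\,u_t. \tag{2}$$
We continue the recursion with null requests after round $T$.

**Lemma 3.** *Fix a meter and let $L'=\log(1+2M\tau\eta F)$.*

*(a) $\sum_{t\ge1}u_t\le\tau\eta V$.*

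*(b) If the meter is standard, every feasible set $O$ satisfies $\sum_{t\in O}x_tg(\lambda_t)u_t\le2B\eta V$.*

*(c) For reals $0<\ell\le\ell'$, the jobs of $W$ with durations in $(\ell,\ell']$ hold at most $\dfrac{L'+2\ell'/\tau}{\eta\,g(\ell)}$ units in any round.*

*Proof.* (a) Sum the recursion over $t$, using $a_tx_tg(\lambda_t)\nu_t\le a_tf_t$ and $u_t\to0$.

(b) Since $u_{s+1}\ge(1-1/\tau)u_s$,
$$\sum_{s=t}^{t+\lambda-1}u_s\ge\tau(1-e^{-\lambda/\tau})u_t\ge\frac\tau2\,g(\lambda)u_t .$$
By feasibility, the sum in (b) is at most $(2B/\tau)\sum_su_s$. Now apply (a).

(c) Let $z_t=\eta a_tx_tg(\lambda_t)\in[0,1]$. As $\tau\ge2$,
$$\nu_{t+1}\ge\nu_t(1-1/\tau)(1+z_t)\ge\nu_t\,2^{z_t-2/\tau}.$$
By induction $0\le u_t\le\tau\eta F$, so any two prices of this meter differ by a factor of at most $2^{L'}$. Hence $\sum z_t\le L'+2\ell'/\tau$ over any window of at most $\ell'$ rounds. The jobs in question all arrived in one such window, and each has $z_t\ge\eta g(\ell)x_t$. $\square$

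For a standard meter, split the durations at $\tau$ and apply (c) to each part. The jobs of $W$ with durations in $(\ell,\ell']$ then hold at most
$$\frac1\eta\Big[(L'+2)\frac\tau\ell+L'+\frac{2\ell'}\tau\Big] \tag{3}$$
units.

**Parameters for the lower bounds.** Under (1), the claimed lower bounds are $O(\kappa)$, so we may assume that $\kappa$ exceeds an absolute constant. For the rest of this appendix let $n=\lfloor\frac14\log F\rfloor$. Then
$$4\le n\le\kappa,\qquad n=\Theta(L),\qquad 4^n\sqrt\kappa\le F .$$
In particular, every weight in $[1,n\sqrt\kappa]$ gives a legal revenue in all $n$ phases.

### B.1 PROOF OF THEOREM 1

**Upper bounds.** For (a), apply Lemma 1 to the zero tariff, with $K=\kappa$ and $V\ge\mathrm{OPT}$. This does not require (1).

For (b) and (c), use one standard meter with $\eta=1/B$ and $2\le\tau\le\lambda_{\max}$, so that $L'\le L$. By (2) and Lemma 3(b), $\mathrm{OPT}\le5V$. Put $\ell=\sqrt{BL\tau}$. Jobs of duration at most $\ell$ hold at most $\ell$ units, and (3) bounds the rest. So $W$ holds at most $KB$ units, where
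$$K=3\sqrt{L\tau/B}+L+2\lambda_{\max}/\tau .$$
By Lemma 1 the ratio is at most $40K$. The choice $\tau=\lambda_{\max}$ gives a linear shape and $K=O(\sqrt{\kappa L})$. The choice $\tau=\lambda_{\max}/(\kappa L)^{1/3}\ge B$ gives $K=L+5(\kappa L)^{1/3}$.

**Lower bounds.** A *type* is a pair consisting of a weight and an integer duration.

**Lemma 4.** *Let the target type $(w,\ell)$ and the decoy type $(w',\ell')$ have weights in $[1,\sqrt\kappa]$, with $k\le\ell\le\lambda_{\max}$ and $nk\le\ell'\le\lambda_{\max}$. If $w\,g(\ell')\le w'g(\ell)$, then every randomized algorithm with the single shape $g$ has ratio at least*
$$\frac1{32}\min\Big\{\frac{\ell'}k,\ \frac w{w'}\max\Big\{n,\frac{\ell'}\ell\Big\}\Big\}.$$

*Proof.* Use $n$ phases of $h=\lfloor\ell'/n\rfloor\ge k$ rounds, and let $\pi=k/\min\{h,\ell\}\le1$. Each request is independently a target with probability $\pi/2$ and a decoy otherwise.

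Let $Z_t$ indicate that a decoy would be served in round $t$. This is determined before the type is drawn. By the hypothesis on $g$, a target can be served only if $Z_t=1$. All decoys overlap, so $(1-\pi/2)\sum_t\mathbb E Z_t\le k$. The expected number of served targets is therefore at most $\pi k$, and we may take $Y=k(w'+\pi w)$.

Within a phase, keep a target if fewer than $k$ targets of that phase arrived in the preceding $\ell-1$ rounds. The kept set is feasible. The expected number of such predecessors is at most $k/2$, so each target is kept with probability at least $1/2$. Hence we may take $X_r=\pi hw/4$.

Since $nh\ge\ell'/2$, Lemma 2 gives ratio at least
$$\frac{nh\,\pi w}{8k(w'+\pi w)}\ge\frac{\ell'}{32k}\min\Big\{1,\frac{\pi w}{w'}\Big\}.$$
Finally, $\pi\ell'/k\ge\max\{n,\ell'/\ell\}$. $\square$

For (a), use the target $(1,k)$ and the decoy $(1,\lambda_{\max})$. The ratio is at least $\kappa/32$.

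For (b), let $\ell'=\lceil B\sqrt{n\kappa}\rceil$. Use the target $(\lambda_{\max}/\ell',\lambda_{\max})$ and the decoy $(1,\ell')$. The ratio is at least $\sqrt{n\kappa}/64$.

For (c), let $\beta=(n\kappa)^{1/3}$. If $\beta<n$, Proposition 1 suffices. Otherwise consider the types $(1,\lceil B\beta\rceil)$ and $(\beta/n,\lambda_{\max})$. Whatever $g$ is, one of the two ways of naming them target and decoy satisfies the hypothesis of Lemma 4. If the short type is the decoy, the minimum in the lemma is at least $\beta$. If the long type is the decoy, it is at least
$$\min\Big\{\kappa,\ \frac n\beta\cdot\frac{\kappa}{2\beta}\Big\}=\frac\beta2 .\qquad\square$$

### B.2 PROOF OF THEOREM 2

**Upper bound.** Let $C\ge2$ be a constant depending on $d$, chosen below. Define
$$\ell_0=BL,\qquad \tau_1=\frac{BA}{\log L},\qquad \ell_i=A\tau_i,\qquad \tau_{i+1}=\frac{A\ell_i}L\qquad(i\ge1).$$
Then $\tau_i/\ell_{i-1}\le A/L$ for all $i\ge1$, and $\ell_d=BA^{2d}/(L^{d-1}\log L)\ge\lambda_{\max}$.

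Use $d$ standard meters with decay times $\tau_1,\dots,\tau_d$ and step $CA/B$. Add one *fast* meter with decay time $CA$, step $1$, and the same shape as meter $1$. The tariff has only $d$ shapes, and we post it in every round.

Every meter has $\tau\eta\le CA^{2d}$, and $\log A=O(L)$. So every meter has $L'\le\Lambda:=c_dL\log C$, where $c_d\ge1$ depends only on $d$. Assume $B\ge CA\Lambda$. This is the capacity condition of the theorem, and it makes all steps at most $1$. We bound the load of $W$ in three parts.

1. Durations at most $B/2$ contribute at most $B/2$.

2. Cover $(B/2,BL]$ by the ranges $(\ell,2\ell]$ with $\ell\in\{B/2,B,2B,\dots\}$ and $\ell<BL$. There are at most $3\log L$ of them, and each has $\Lambda\le2\ell/(CA)$. By Lemma 3(c) for the fast meter, one range contributes at most
$$\Big(\Lambda+\frac{4\ell}{CA}\Big)\Big(1+\frac{\tau_1}\ell\Big)\le\frac{6(\ell+\tau_1)}{CA}.$$
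The total is at most $6(2BL+3BA)/(CA)\le30B/C$.

3. By (3) for meter $i$, durations in $(\ell_{i-1},\ell_i]$ contribute at most
$$\frac B{CA}\Big[\frac{2\Lambda A}L+\Lambda+2A\Big]=O_d\Big(\frac{B\log C}C\Big).$$

For large enough $C$ the sum is at most $B$. Every buyer then fits, so $\mathrm{ALG}=V$. Apply (2), with Lemma 3(b) for the standard meters and Lemma 3(a) for the fast one, to get
$$\mathrm{OPT}\le\big(1+(4d+2)CA\big)V .$$

**Lower bound.** We now choose new durations $\ell_i$. Let $H=\sum_{s=1}^n1/s$ and define $\beta$ by
$$\beta^{2d}=Hn^{d-1}\lambda_{\max}/(2k).$$
Then $n+\beta=\Theta(A)$, with absolute constants. If $\beta<n$, Proposition 1 suffices, so assume $\beta\ge n$.

**Step 1: The types.** For $i\in[d]$, let
$$w_i=\frac\beta H\Big(\frac\beta n\Big)^{i-1},\qquad \ell_i=\lceil2k\beta^iw_i\rceil .$$
Thus $2kn\le\ell_1\le\dots\le\ell_d=\lambda_{\max}$. Given a parameter $s\in[n]$, add a type $0$ with $w_0=s$ and $\ell_0=2ks$. For $0\le i\le d$,
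$$2k\beta^i\le\ell_i/w_i\le4k\beta^i. \tag{4}$$
Also $w_d^2\le\kappa/n^{d-1}\le\kappa/d^2$, since $n\ge4$. All weights used below lie in $[1,dnw_d]$ and are therefore legal.

**Step 2: One type cannot be priced out.** Fix $s$. As $p$ ranges over tariffs, the vectors $(p(\ell_i)/w_i)_{i=0}^d$ lie in a proper subspace of $\mathbb R^{d+1}$, so they satisfy a common nontrivial linear relation. Let $j=j(s)$ index a coefficient of largest absolute value. Tariffs are nonnegative, so every tariff satisfies
$$\frac{p(\ell_j)}{w_j}\le\sum_{i\ne j}\frac{p(\ell_i)}{w_i}. \tag{5}$$

An *$(s,v)$-probe* is a round constructed as follows. The adversary computes the algorithm's next action, which is possible because the algorithm is deterministic. If for some $i\ne j$ a request of weight $vw_i$ and duration $\ell_i$ would not be served, it sends that request, called a target. Otherwise it sends a decoy of weight $dvw_j$ and duration $\ell_j$. In this second case the platform is open and has room, and (5) shows that the decoy buys. So the algorithm serves all decoys and no targets.

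In both episodes below, all decoys overlap, so at most $k$ are ever sent. A phase of $h\ge2k$ probes with common parameters therefore contains at least $h/(2d)$ targets of a single type $i\ne j$. Among them is a feasible set of size at least
$$\max\Big\{\frac kd,\ \frac k{\ell_i}\cdot\frac h{2d}\Big\}. \tag{6}$$
For the first bound, take as many of them as possible up to $k$. For the second, take those whose arrival times lie in the $k$ most popular residue classes modulo $\ell_i$.

**Step 3: The case where $j(s)\ge1$ for some $s$.** Use $n$ phases, each consisting of $h=\lfloor\ell_j/n\rfloor\ge2k$ probes with parameters $(s,1)$. All decoys overlap, and $Y=dkw_j$. If $i>j$, the first bound in (6) gives weight at least $k\beta w_j/(dn)$. If $i<j$, the second bound and (4) give weight at least
$$\frac{k\ell_j}{4dn}\cdot\frac{w_i}{\ell_i}\ge\frac{k\beta w_j}{8dn}.$$
Lemma 2 gives ratio at least $\beta/(16d^2)$.

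**Step 4: The case where $j(s)=0$ for all $s$.** Let phase $r$ consist of $2k$ probes with $s=n-r+1$ and $v=n/s$. Every decoy has weight $dn$ and is active in round $2kn$ of the episode, so $Y=dkn$. By (6) we may take $X_r=knw_1/(ds)$. Then
$$\sum_rX_r=knHw_1/d=kn\beta/d,$$
and Lemma 2 gives ratio at least $\beta/(2d^2)$. $\square$

## C PROOFS FOR RESULTS IN SECTIONS 5 AND 6

**Lemma 5.** *In every round of Algorithm 2, the following hold for all $\lambda\in[\lambda_{\max}]$.*

*(a) $\max\{\phi_j,\psi_j\lambda\}\ge P(\lambda)$ for every $j$.*

*(b) $p_j(\lambda)\le4P(\hat\lambda)$ for some $j$, where $\hat\lambda=\max\{\lambda,\lceil B\rceil\}$.*

*(c) $J\le L$.*

*(d) For $f>0$ and $R=\max\{1,f/P(\lambda)\}$, we have $\sum_j\min\{1,f/p_j(\lambda)\}\le4+2\log R$.*

*Proof.* At the start of round $t$, all virtual purchases have already begun, so $m_s$ is nonincreasing in $s\ge t$. Hence $P(\ell)$ is increasing and $P(\ell)/\ell$ is nonincreasing.

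(a) Suppose the pair comes from $\ell$. If $\lambda\le\ell$, then $P(\lambda)\le P(\ell)\le\phi_j$. Otherwise $P(\lambda)\le\lambda P(\ell)/\ell\le\psi_j\lambda$.

(b) The pair obtained from $\hat\lambda$ satisfies the bound, and some minimal pair lies below it.

(c) Sort the minimal pairs by $\phi_j$. From one pair to the next, $\phi_j$ at least doubles and $\psi_j$ at least halves. All quotients $\phi_j/\psi_j$ lie in $[B/2,2\lambda_{\max}]$. So $4^{J-1}\le4\kappa$, which gives $J\le L$.

(d) By (a), each index has $\phi_j\ge P(\lambda)$ or $\psi_j\lambda\ge P(\lambda)$. Split the indices into two groups accordingly. Within a group these quantities differ by factors of at least two. So each group contributes at most
$$\sum_{i\ge0}\min\{1,R2^{-i}\}\le2+\log R .\qquad\square$$

### C.1 PROOF OF THEOREMS 3 AND 4

Theorem 3 is the case of Theorem 4 in which every request has one option. Let $N_t$ be the number of listed tariffs at which request $t$ would buy. The virtual purchases have total revenue $V=\sum_tN_tf_t$.

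**Step 1: The virtual load is at most $7LB$.** Fix a round $s$. By Lemma 5(c), each round creates at most $L$ virtual purchases. Among those covering $s$:

- purchases made in rounds $t$ with $s-t+1<B$ hold at most $LB$ units;
- purchases with demand below $1/\kappa$ hold at most $L\lambda_{\max}/\kappa=LB$ units.

If any other virtual purchase covers $s$, take the last one, with option $(x,\lambda)$, made in round $t$. At the start of that round,
$$F\ge xP(\lambda)\ge x(s-t+1)m_s\ge Bm_s/\kappa .$$
Thus $2^{y_s/(2B)}\le8F\kappa^2$, so $y_s\le4LB$ at that time. Round $t$ adds at most $L$, and later rounds add only purchases of the two kinds above. Hence $y_s\le7LB$ always. Lemma 1 with $K=7L$ gives
$$\mathbb E[\mathrm{ALG}]\ge V/(56L). \tag{7}$$

**Step 2: Virtual revenue pays for the price increases.** Fix a round $t$ with $N_t\ge1$, and write $f=f_t$. Let $(x_j,\lambda_j)$ be the option bought under $p_j$, where $j$ now ranges over the $N_t$ tariffs at which the request buys. Values of $m_s$ and $P$ refer to the start of the round. Put $R_\ell=\max\{1,f/P(\ell)\}$.

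The load $y_{t+\ell-1}$ grows by $z_\ell=\sum_{j:\lambda_j\ge\ell}x_j$. Tariffs are nondecreasing in duration, so each term satisfies $x_j\le\min\{1,f/p_j(\ell)\}$. Lemma 5(d) and $B\ge2$ give
$$2^{z_\ell/(2B)}\le2^{z_\ell/4}\le2\sqrt{R_\ell}.$$
Using $2^z-1\le z2^z$, the increase in $\sum_sm_s$ is at most
$$\frac1B\sum_\ell m_{t+\ell-1}\,z_\ell\sqrt{R_\ell}\le\frac1B\sum_jx_j\sum_{\ell\le\lambda_j}\big(P(\ell)-P(\ell-1)\big)\Big(1+\sqrt{f/P(\ell)}\Big).$$
Since $(P(\ell)-P(\ell-1))/\sqrt{P(\ell)}\le2\big(\sqrt{P(\ell)}-\sqrt{P(\ell-1)}\big)$, this is at most
$$\frac1B\sum_j\Big(x_jP(\lambda_j)+2x_j\sqrt{fP(\lambda_j)}\Big)\le\frac{3N_tf}B .$$
The last step uses $x_j\le1$ and $x_jP(\lambda_j)\le f$, which follows from Lemma 5(a).

Let $\mu_s\ge0$ be the final value of $m_s$ minus its initial value. Summing over rounds gives
$$\sum_s\mu_s\le3V/B. \tag{8}$$

**Step 3: Bounding the optimum.** Requests with $N_t\ge1$ contribute at most $V$ to OPT. Suppose the optimum serves a non-null request with $N_t=0$ using option $(x,\lambda)$. The request cannot afford this option under any listed tariff, so Lemma 5(b) gives
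$$f_t<4xP(\hat\lambda)\le4x\sum_{s=t}^{t+\hat\lambda-1}\mu_s+\frac12 .$$
As $f_t\ge1$, it follows that $f_t\le8x\sum_{s=t}^{t+\hat\lambda-1}\mu_s$.

Extend every job of the optimum from duration $\lambda$ to $\hat\lambda$. A job that newly covers round $s$ arrived in one of the preceding $\lceil B\rceil-1$ rounds, so the extended schedule holds at most $2B$ units. With (8),
$$\mathrm{OPT}\le V+16B\sum_s\mu_s\le49V .$$
Together with (7), this gives $\mathrm{OPT}\le2744\,L\cdot\mathbb E[\mathrm{ALG}]$. $\square$
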